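# A Tight Lower Bound for Exact Nonnegative Matrix Factorization, Already in Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a matrix $M$ has an exact nonnegative matrix factorization (NMF) with $r$ factors can be decided in time $f(r)|M|^{O(r^2)}$. Under the exponential time hypothesis (ETH), the exponent was only known to be $\Omega(r)$. We close this gap: under ETH, no algorithm runs in time $f(r)|M|^{o(r^2)}$. The bound holds for matrices of rank three, and the problem is also W[1]-hard in $r$ for such matrices. Hence the nonnegative rank is intractable in fixed rank, as Gillis and Glineur anticipated. Our reduction is deterministic. It rests on a rigidity property of planar projections of combinatorial cubes.

**Keywords:** Nonnegative Matrix Factorization · Nonnegative Rank · Exponential Time Hypothesis.

## 1 Introduction

Nonnegative matrix factorization (NMF) describes data as additive mixtures of a few components, such as the topics of a corpus or the parts of an image [13]. An *exact NMF* of $M\in\mathbb R_+^{m\times n}$ with $r$ factors is a decomposition
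$$M=WH,\qquad W\in\mathbb R_+^{m\times r},\quad H\in\mathbb R_+^{r\times n}.$$
The smallest possible $r$ is the *nonnegative rank* $\operatorname{rank}_+(M)$. If $M$ is the joint distribution of two variables, it is the least number of latent classes that makes them conditionally independent. We write $|M|$ for the bit size of $M$.

### 1.1 Few Factors

Computing the nonnegative rank is NP-hard [20], but $r$ is small in most applications. Arora et al. [4] showed that the problem is polynomial for each fixed $r$, and Moitra [14] improved the running time to $f(r)|M|^{O(r^2)}$. Arora et al. also ruled out an exponent $o(r)$ under ETH. To our knowledge, the right exponent between $r$ and $r^2$ has remained unknown since 2012.

### 1.2 Data of Low Rank

The hard instances of [4,20] have rank growing with $r$, so one may hope that low-dimensional data are easier. If $\operatorname{rank}(M)\le2$, then $\operatorname{rank}_+(M)=\operatorname{rank}(M)$ [7]. In rank three, Gillis and Glineur [11] solved in polynomial time the restricted problem in which $W$ must also have rank three. They conjectured that the unrestricted problem is NP-hard in every fixed rank at least four, and possibly in rank three [11, Conjecture 2].

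### 1.3 Limitations of Existing Reductions

The reduction of [4] spends three factors on each number to be selected from a list. It therefore encodes only $O(r)$ choices. A tight bound needs $\Omega(r^2)$ choices, so the factors must be shared between them. Moreover, in rank three the columns of $W$ may leave the column space of $M$, and all such factorizations must be controlled.

### 1.4 Contributions and Outline

- In Section 2, we state that the exponent $\Theta(r^2)$ is optimal under ETH, even in rank three.
- In Section 3, we encode $\Omega(r^2)$ choices into one matrix of rank three.
- In Section 4, we prove that the reduction is correct and derive the lower bounds.
- In Appendix A, we prove the geometric properties on which the reduction rests.

## 2 Exact NMF in Rank Three

### 2.1 Problem Statement and Complexity

**Problem 1 (Rank-three NMF).** Given a nonnegative integer matrix $M$ of rank three and an integer $r$, decide whether $\operatorname{rank}_+(M)\le r$.

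ETH asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$; see [12].

**Theorem 1.** *Under ETH, there is $c>0$ such that, for every sufficiently large even $r$, Problem 1 with this fixed $r$ cannot be solved in time $O(|M|^{cr^2})$. In particular, it has no algorithm running in time $f(r)|M|^{o(r^2)}$, for any function $f$. Unconditionally, Problem 1 is W[1]-hard with parameter $r$.*

Adding an identity block extends the last two statements to every fixed rank above three. The lower bound also applies to approximating $\min_{W,H\ge0}\|M-WH\|_F$ within any factor, since this decides whether the minimum is zero.

We reduce from the following problem.

**Problem 2 ($k$-SUM).** Given $k$ nonempty sets (lists), each of at most $N$ integers in $[-B,B]$ with $B\ge2$, decide whether one can pick a number from each list so that the sum is zero.

**Theorem 2.** *Let $r\ge10$ be even and $k=\lfloor(r-4)/6\rfloor^2$. From an instance of $k$-SUM, one can construct a nonnegative integer matrix $M$ of rank three such that $\operatorname{rank}_+(M)\le r$ if and only if the instance has a solution. The matrix has at most $2kN+2^{r/2+2}$ rows and $2^{r/2+1}$ columns. The construction is deterministic and takes time $f(r)N\log^{O(1)}(NB)$, with $f$ computable.*

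Both theorems are proved in Section 4. We use the standard geometric form of the problem [21,6]. For a convex polygon $T$, let $\operatorname{xc}(T)$ be the least number of facets of a polytope of which $T$ is an affine image.

**Lemma 1.** *Let $P=\operatorname{conv}(p_1,\dots,p_n)$ and $Q=\{z:\ell_i(z)\ge0,\ i\le m\}$ be bounded two-dimensional polygons with $P\subseteq Q$, where the $\ell_i$ are affine. The matrix $M_{ij}=\ell_i(p_j)$ has rank three. Moreover, $\operatorname{rank}_+(M)\le r$ if and only if $P\subseteq T\subseteq Q$ for some polygon $T$ with $\operatorname{xc}(T)\le r$.*

*Proof.* The $p_j$ affinely span the plane and the $\ell_i$ span the affine functions, so the rank is three.

Let $M=WH$, where we may assume that $W$ has no zero column. The set $\{(z,h):h\ge0,\ \ell(z)=Wh\}$ is a polytope with at most $r$ facets. Its projection lies between $P$ and $Q$.

Conversely, let $T=\pi(R)$. Each $\ell_i\circ\pi$ is nonnegative on the polytope $R$. By Farkas' lemma, it is a nonnegative combination of the facet slacks of $R$. Evaluating at preimages of the $p_j$ gives the factorization. ∎

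### 2.2 Related Work

Shitov [18] proved a universality theorem for NMF when the rank is not fixed. Vandaele [19] recently showed that finding a best *approximate* NMF with two factors is strongly NP-hard. Neither result concerns the exponent of exact NMF.

The closest work is [4], from which we take the idea of reducing from $k$-SUM with planar selection gadgets. The ETH bound for $k$-SUM is due to Pătraşcu and Williams [17]. We place the items of an instance on parabolic arcs so that each becomes a vertex, a device used by Nadisic et al. [15] for sparse separable NMF.

The parameter count in Lemma 5 is that of Fiorini et al. [10], as sharpened by Padrol [16]. Cubes whose vertices all survive a planar projection are classical [3], and ours follows the reflection construction of [5]. Lemmas 2 and 7 are forms of known facts about quadrilateral lattices and conics [8,2]. Our main observation is that cube projections attain the parameter count exactly. This makes them rigid among *all* projections of polytopes with as many facets.

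## 3 Proposed Reduction

Throughout, $d=r/2$, $[d]=\{1,\dots,d\}$, and $K=d^2+d+2$.

### 3.1 Shadows of Cubes

A *$d$-cube* is a simple polytope in $\mathbb R^d$ defined by $d$ pairs of inequalities, with one vertex $v^S$ for each $S\subseteq[d]$. At $v^S$, the tight inequality of pair $i$ is the second if $i\in S$ and the first otherwise. Its *shadow* under an affine map $\pi$ to the plane is the tuple $z_S=\pi(v^S)$. Small perturbations of the inequalities preserve the combinatorial type of a simple polytope.

**Lemma 2.** *There are rational maps $F_S$ of $w=(w_{S'})_{|S'|\le2}\in\mathbb R^K$, with rational coefficients, such that the following holds. If a shadow $z$ has no three collinear points, then $F$ is regular at $w=(z_{S'})_{|S'|\le2}$ and $z=F(w)$. The shadows of small perturbations of the cube and of $\pi$ are exactly the tuples $F(w')$ with $w'$ close to $w$. Each $F_S$ depends only on the $w_{S'}$ with $S'\subseteq S$, and $F_S(w)=w_S$ for $|S|\le2$.*

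*Proof.* Choose affine coordinates with $v^\emptyset=0$ and $v^{\{i\}}=e_i$. The cube becomes $\{v\ge0,\ Av\le\mathbf 1\}$ with $A_{ii}=1$, and $\pi(v)=c_0+\sum_iv_ic_i$. The vertex $v^S$ has support $S$, on which it equals $A_{SS}^{-1}\mathbf 1$. Hence the shadow is a rational function of $(A,c)$.

Conversely, $c_0=w_\emptyset$ and $c_i=w_{\{i\}}-w_\emptyset$. The vectors $c_i,c_j$ are independent, so $w_{\{i,j\}}-c_0=\alpha c_i+\beta c_j$ determines the two positive coordinates $\alpha,\beta$ of $v^{\{i,j\}}$. Then
$$A_{ij}=(1-\alpha)/\beta,\qquad A_{ji}=(1-\beta)/\alpha.\tag{1}$$
Thus $(A,c)\mapsto w$ has a rational inverse that is regular at $w$. All claims follow. ∎

Our starting point is the polytope
$$-(u_{i-1}+2^{i-1})\le u_i\le u_{i-1}+2^{i-1}\quad(i\in[d]),\qquad u_0=0.$$
By induction, $|u_i|\le2^i-1$. The two inequalities of a pair are therefore never both tight, and the polytope is a $d$-cube. At its vertices, $u_d$ takes each odd value in $(-2^d,2^d)$ once, and $u_i^2=u_{i-1}^2+2^iu_{i-1}+4^{i-1}$. Hence
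$$\pi(u)=\Big(u_d,\ \sum_{i=1}^d(2^iu_{i-1}+4^{i-1})\Big)$$
gives a shadow $z^*=F(w^*)$ made of $2^d$ distinct points of the parabola $y=x^2$.

Let $G=[d]$ and $G'=G\setminus\{1\}$. The abscissas of $z^*_G$ and $z^*_{G'}$ differ by two, so these points are adjacent on the parabola.

### 3.2 The Reference Polygon

Let $s=\lfloor(d-2)/3\rfloor$. In $\{3,\dots,d\}$, choose a set $I$ of $s$ indices and, outside $I$, $s$ disjoint pairs $\{j,l\}$ with $j<l$.

A *gadget* is a triple $g=\{i,j,l\}$ formed by some $i\in I$ and one of these pairs. There are $k=s^2$ gadgets. The sets $a(g)=\{i,j\}$ and $b(g)=\{i,l\}$ are called *moving*. The gadgets, and the non-moving sets of size at most two, are called *fixed*. Note that $a(g)$ and $b(g)$ are the only moving subsets of $g$, and that $G$ is neither fixed nor moving.

**Proposition 1.** *From $d$, one can compute a rational point $w^0$, rational numbers $\rho,\sigma>0$ and $\mu_S$ (for $S$ fixed or moving), and rational planar maps $\varphi_g$ with rational coefficients, with the properties below. Here $z^0=F(w^0)$, $T_0=\operatorname{conv}(z^0)$, and "near" means within distance $\rho$ in the maximum norm.*

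1. *For $w$ near $w^0$, $F$ is regular and the $F_S(w)$ are the $2^d$ vertices of a polygon with $\operatorname{xc}\le2d$. Their cyclic order does not depend on $w$, and $G,G'$ are adjacent in it.*
2. *(Rigidity.) Let $\operatorname{xc}(T)\le2d$. For each $S$, let $z_S$ be a vertex of $T$ near $z^0_S$. Then $z=F(w)$, where $w=(z_S)_{|S|\le2}$.*
3. *For $S$ fixed or moving, every line through $z_S^0$ with slope in $[\mu_S-\sigma,\mu_S+\sigma]$ passes strictly below the other vertices of $T_0$.*
4. *Let $g$ be a gadget, $a=a(g)$ and $b=b(g)$. The map $\varphi_g$ is regular near $z^0_a$ and sends $z^0_a$ to $z^0_b$. Put*
$$\gamma_a(t)=z^0_a+(t,\ \mu_at+t^2),\qquad\gamma_b=\varphi_g\circ\gamma_a.$$
*For $S\in\{a,b\}$, an arc of $\gamma_S$ around $t=0$ is the graph of a strictly convex function $f_S$. This function is defined for all abscissas near that of $z_S^0$, and its slopes lie in $(\mu_S-\sigma,\mu_S+\sigma)$.*
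5. *(Side exchange.) Let $w$ be near $w^0$ and agree with it on the fixed sets. Then $F_g(w)=z^0_g$ if and only if $w_b=\varphi_g(w_a)$. In that case, if $w_a$ is strictly above the graph of $f_a$, then $w_b$ is strictly below the graph of $f_b$.*
6. *For $t\in\mathbb R^k$, obtain $w(t)$ from $w^0$ by setting $w_S=\gamma_S(t_g)$ for each $g$ and $S\in\{a(g),b(g)\}$. For every $g$, the derivative of $F_G(w(t))$ in $t_g$ at $t=0$ is linearly independent of $z^0_{G'}-z^0_G$.*

*Proof.* See Appendix A. ∎

### 3.3 The Instance

Index the lists $L_g$ by the gadgets. Asymptotic notation refers to $B\to\infty$, with constants depending only on $d$. We may increase $B$, so we assume that it exceeds a suitable threshold $B_0(d)$. Put
$$\kappa=B^{-3},\qquad\eta=B^{-4},\qquad\varepsilon=B^{-6}.$$

Let $(X,Y)$ be the affine coordinates in which $z^0_G=(0,0)$, $z^0_{G'}=(1,0)$, and the other neighbor of $z_G^0$ is $(0,1)$. Then $T_0\subseteq\{X,Y\ge0\}$. The words "above", "below" and "slope" still refer to the original coordinates.

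By property 6, the rational number $\lambda_g=\partial_{t_g}Y(F_G(w(t)))|_{t=0}$ is nonzero. We encode a choice $q\in\prod_gL_g$ by $t_g=\varepsilon q_g/\lambda_g$, and write $z(q)=F(w(t))$. Taylor's formula gives
$$z_S(q)=z_S^0+O(B^{-5}),\qquad Y(z_G(q))=\varepsilon\sum_gq_g+O(B^{-10}).\tag{2}$$

For $S\in\{a(g),b(g)\}$, let $E_S=\{\gamma_S(\varepsilon q_g/\lambda_g):q_g\in L_g\}$. For $S$ fixed, let $E_S=\{z_S^0\}$. Sort $E_S$ by abscissa. The *lines of $S$* are:

- the lines through consecutive points of $E_S$;
- the line of slope $\mu_S-\sigma$ through the first point;
- the line of slope $\mu_S+\sigma$ through the last point.

By property 4, the upper envelope of these lines contains $E_S$. If $S$ is moving, this envelope lies on or above the graph of $f_S$ and meets it exactly in $E_S$.

Let $T^-$ and $T^+$ be $T_0$ scaled about its centroid by $1-\eta$ and $1+\eta$. The two polygons of the instance are as follows.

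- **The inner polygon $P$** is the convex hull of the vertices of $T^-$, the points $z^0_S$ for $S$ fixed, and the point $p$ with $(X,Y)=(\kappa,\varepsilon/2)$.
- **The outer polygon $Q$** is the intersection of $T^+$, the closed half-planes above the lines of all fixed and moving sets, and the half-plane
$$Y+\kappa X\ge-\varepsilon/2.\tag{3}$$

The matrix $M$ is that of Lemma 1. We scale its rows and columns by positive integers to clear denominators, which preserves both the rank and the nonnegative rank.

## 4 Analysis of the Reduction

### 4.1 Correctness

Each line of $S$ passes within $O(B^{-5})$ of $z_S^0$ and has slope in $[\mu_S-\sigma,\mu_S+\sigma]$. Property 3 therefore gives the following fact.

> (★) The lines of $S$ pass below every point that is within $o(1)$ of a vertex of $T_0$ other than $z^0_S$.

We first check that $P\subseteq Q$, so that $M$ is nonnegative. We have $P\subseteq T_0$, and $T_0$ satisfies all constraints of $Q$ except possibly those of moving sets. By (★), these hold at $p$ and at the fixed points. They also hold on $T^-$, which is at distance $\Omega(\eta)$ from every supporting line of $T_0$.

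**Lemma 3.** *If $\sum_gq_g=0$ for some choice $q$, then $\operatorname{rank}_+(M)\le2d$.*

*Proof.* Let $T=\operatorname{conv}(z(q))$. By property 1, $\operatorname{xc}(T)\le2d$. By (2), the vertices have moved by $o(\eta)$, so $T^-\subseteq T\subseteq T^+$.

For $S$ fixed, $z_S(q)=z^0_S$. This holds by definition if $|S|\le2$, and by property 5 if $S$ is a gadget. Thus $T$ contains the fixed points, and $z_S(q)\in E_S$ for every fixed or moving $S$. Together with (★), this shows that $T$ lies on or above all lines of $S$.

At $z_G(q)$ we have $Y+\kappa X=O(B^{-8})$. At every other vertex, $Y+\kappa X\ge\Omega(\kappa)-O(B^{-5})>0$. Hence (3) holds and $T\subseteq Q$.

It remains to show that $p\in T$. The point $p$ is at distance $\Omega(\kappa)$ from each edge line of $T_0$ other than $Y=0$, so it satisfies the corresponding edge inequalities of $T$. On the line through $z_G(q)$ and $z_{G'}(q)$, the point with $X=\kappa$ has $Y=O(B^{-8})<\varepsilon/2$. So $p$ satisfies the last edge inequality too, and Lemma 1 applies. ∎

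**Lemma 4.** *If $\operatorname{rank}_+(M)\le2d$, then $\sum_gq_g=0$ for some choice $q$.*

*Proof.* By Lemma 1, $P\subseteq T\subseteq Q$ for some $T$ with $\operatorname{xc}(T)\le2d$.

*The polygon contains a cube shadow among its vertices.* For each $S$, take a linear function minimized on $T_0$ only at $z^0_S$, and a vertex $z_S$ minimizing it on $T$. Since $T^-\subseteq T\subseteq T^+$, we have $z_S=z_S^0+O(\eta)$. If $S$ is fixed, then $z_S^0$ belongs to $P$ and is a vertex of $Q$. It is therefore a vertex of $T$, and we take $z_S=z_S^0$ instead. By property 2, $z=F(w)$ with $w=(z_S)_{|S|\le2}$.

*Each gadget selects a number.* Let $g$ be a gadget with moving sets $a,b$. As $z_g=z_g^0$, property 5 gives $z_b=\varphi_g(z_a)$. Both points lie in $Q$, hence on or above the graphs of $f_a$ and $f_b$ respectively. By property 5, $z_a$ cannot be strictly above its graph. It thus lies on the graph and in $Q$, which forces $z_a\in E_a$. Consequently $z=z(q)$ for some choice $q$.

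*The sum is nonnegative.* By (2) and (3), $\varepsilon\sum_gq_g\ge-\varepsilon/2-O(B^{-8})$, and the sum is an integer.

*The sum is nonpositive.* The polygon $T$ may have other vertices than the $z_S$. However, $z_G$ is its only vertex near $z^0_G$. Indeed, any such vertex can replace $z_G$ in property 2 without changing $w$, so it equals $F_G(w)$.

Since $T\subseteq T^+$, there are thus constants $c_1,C_1>0$ such that all other vertices satisfy $X+Y\ge c_1$ and $Y\ge-C_1\eta$. Let $C=(C_1+1)/c_1$ and
$$\psi=Y+C\eta X=C\eta(X+Y)+(1-C\eta)Y.$$
Then $\psi\ge\eta\ge\varepsilon$ at those vertices. If $\sum_gq_g\ge1$, then (2) gives $\psi(z_G)\ge(1-o(1))\varepsilon$, and this bound holds on all of $T$. But $p\in T$ and $\psi(p)=\varepsilon/2+CB^{-7}=(1/2+o(1))\varepsilon$, a contradiction. ∎

### 4.2 Computational Cost

*Proof of Theorem 2.* Correctness follows from Lemmas 1, 3 and 4. Each moving set contributes at most $N+1$ rows, and each fixed set contributes two. There are $2^d+1$ further rows, and at most $2^{d+1}$ columns.

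The implicit constants above are determined by the rational data of Proposition 1 and by bounds on the derivatives of explicit rational maps on compact boxes. Hence $B_0(d)$ is computable. Each point and line is obtained by evaluating rational functions, which depend only on $d$, at numbers of $O(\log B)$ bits. Together with sorting the lists, this gives the running time. ∎

*Proof of Theorem 1.* Assume ETH. By the sparsification lemma [12] and the textbook reduction from 3-SAT, there is $c_0>0$ such that SUBSET-SUM with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{c_0\nu})$.

Fix an even $r\ge10$ for which $k\ge2/c_0$, and note that $r^2\le196k$. Split the integers into $k$ balanced groups, list the subset sums of each group, and subtract the target from the first list. Theorem 2 turns these lists into a matrix $M$ in time $2^{\nu/k}\nu^{O(1)}=O(2^{2\nu/k})$, which also bounds $|M|$. For $c=c_0/400$, an algorithm running in time $O(|M|^{cr^2})$ would solve SUBSET-SUM in time $O(2^{c_0\nu})$, a contradiction.

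Theorem 2 is also a parameterized reduction, since an instance can be padded with lists $\{0\}$. It remains to recall why $k$-SUM is W[1]-hard; see [1]. To find a clique of size $h$ in a graph on $[n]$, use base $n+1$ with one digit for each ordered pair of distinct $i,j\in[h]$. For each vertex $v$, list $i$ contains the number with digit $v$ in all positions $(i,\cdot)$. For $i<j$ and each ordered edge $(u,v)$, list $\{i,j\}$ contains the negative of the number with digits $u$ and $v$ in positions $(i,j)$ and $(j,i)$. All other digits are zero. Zero sums correspond exactly to cliques. ∎

## 5 Conclusion

We showed that, under ETH, the optimal exponent for exact NMF with $r$ factors is $\Theta(r^2)$. Moitra's algorithm is thus optimal up to a constant in the exponent, and it remains so in rank three, the smallest nontrivial rank.

In particular, the nonnegative rank of rank-three matrices cannot be computed in polynomial time unless FPT = W[1]. This gives the intractability predicted in [11]. It does not prove that conjecture in its literal NP-hardness form, because our reduction is not polynomial in $r$. Further work includes finding the optimal exponent in the case $r=\operatorname{rank}(M)$.

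## A Proof of Proposition 1: The Reference Polygon

Fix an open ball $U$ around $w^*$, small enough that the conclusions of property 1 hold for all $w\in U$. Such a ball exists by Lemma 2.

### A.1 Rigidity

We use two facts on semialgebraic sets [9, Ch. 4, §1].

- If every fiber of a semialgebraic surjection $\mathcal X\to\mathcal Z$ has dimension at least $h$, then $\dim\mathcal Z\le\dim\mathcal X-h$.
- If $\mathcal Z$ is nonempty, then $\dim(\overline{\mathcal Z}\setminus\mathcal Z)<\dim\mathcal Z$, where the bar denotes Euclidean closure.

Let $Z$ be the set of tuples $(z_S)_{S\subseteq[d]}$ whose entries are all vertices of one polygon with $\operatorname{xc}\le2d$. That polygon may have further vertices.

**Lemma 5.** *The set $Z$ is semialgebraic and $\dim Z\le K$.*

*Proof.* Fix $2\le e<f\le2d$. Let $\mathcal X$ be the set of triples $(R,\pi,z)$ where $R\subset\mathbb R^e$ is a full-dimensional polytope with $f$ labeled facets, $\pi$ is an affine map to the plane, and $z$ is a tuple of vertices of $\pi(R)$.

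This set is semialgebraic. Each facet hyperplane has $e$ parameters, and each $(R,\pi)$ admits finitely many $z$. Hence $\dim\mathcal X\le fe+2(e+1)$.

The affine group of $\mathbb R^e$ has dimension $e(e+1)$ and acts on $\mathcal X$ without changing $z$. The action is free, because an affine map that preserves each facet of $R$ fixes each vertex. The projection of $\mathcal X$ to $z$ therefore has dimension at most
$$fe+2(e+1)-e(e+1)=e(f+1-e)+2\le d(d+1)+2=K.$$
The set $Z$ is a finite union of such projections. ∎

**Lemma 6.** *For all $w^0\in U$ outside a nowhere dense set, property 2 holds for every small enough $\rho$.*

*Proof.* Let $Z'=Z\setminus F(U)$. If $F(w^0)\notin\overline{Z'}$, then every tuple of $Z$ close to $F(w^0)$ lies in $F(U)$, which is property 2.

Otherwise $F(w^0)\in\overline{Z'}\setminus Z'$, and this set has dimension less than $K$ by Lemma 5. The point $w^0$ is a coordinate projection of $F(w^0)$. It thus lies in a semialgebraic subset of $\mathbb R^K$ of dimension less than $K$, which is nowhere dense. ∎

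### A.2 Side Exchange

**Lemma 7.** *For every 3-cube, there are weights $\omega_S>0$ such that $\sum_S(-1)^{|S|}\omega_S\,h(v^S)=0$ for all polynomials $h$ of degree at most two.*

*Proof.* These polynomials form a space of dimension ten. The three products of the slacks of opposite facets vanish at all vertices. They are linearly independent, since only the $i$th is nonzero at the midpoint of an edge in direction $i$. Evaluation at the eight vertices thus has rank at most seven, and some nonzero vector $\theta$ annihilates its image.

Given an edge, multiply the slacks of the two facets opposite to those containing it. The product is positive at both endpoints and zero at the other vertices. So the entries of $\theta$ at adjacent vertices are negative multiples of each other. They are therefore all nonzero and alternate in sign. ∎

Fix a gadget $g=\{i,j,l\}$ with moving sets $a,b$. The subsets of $g$ index the vertices of a three-dimensional face of our initial cube. Apply Lemma 2 to this face three times, with the vertices $\emptyset$, $\{j\}$ and $\{l\}$ in the role of the origin. Their opposite vertices are $g$, $b$ and $a$.

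This gives three descriptions of the same perturbed shadows. In a neighborhood of $(z^*_S)_{S\subseteq g}$, the equation $z_g=F_g(w)$ is therefore equivalent to an equation expressing $z_b$ as a regular rational function of the other seven points. The same holds with $z_a$ in place of $z_b$.

For $w^0$ close to $w^*$, hold the six points other than $z_a,z_b$ at their values in $F(w^0)$. The equation becomes $z_b=\varphi_g(z_a)$. The map $\varphi_g$ is a rational local diffeomorphism that depends smoothly on $w^0$.

First take $w^0=w^*$, and let $\mu_a$ be the slope of the parabola at $z_a^*$. The six held points lie on the parabola. Apply Lemma 7 to the perturbed face, with $h$ the composition of $y-x^2$ and the projection. Since $|a|=|b|$, it shows that $\varphi_g$ locally maps the parabola to itself and exchanges its two sides. Hence the following conditions hold.

- **(a)** Around $t=0$, the curve $\gamma_b$ has nonzero horizontal velocity and is the graph of a function with positive second derivative.
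- **(b)** The differential of $\varphi_g$ at $z_a^0$ sends $(0,1)$ to a vector pointing strictly below the tangent of $\gamma_b$.
- **(c)** For $S\in\{a,b\}$, the tangent of $\gamma_S$ at $t=0$ passes strictly below the other vertices of $T_0$.

These are strict inequalities between continuous functions of $(w^0,\mu_a)$, so they persist in a neighborhood of this initial choice. There, let $\mu_b$ be the slope of $\gamma_b$ at $t=0$. For $S$ fixed, let $\mu_S$ be the slope of the parabola at $z_S^*$.

Condition (c), and its evident analogue for fixed sets, give property 3 for small $\sigma$. Condition (a) then gives property 4 for small $\rho$. By (b), the point $\varphi_g(\gamma_a(t)+(0,y))$ is strictly below $\gamma_b$ for small $t$ and small $y>0$. This gives property 5.

### A.3 Nonzero Derivatives

For $\xi\in\mathbb R^2$, let a dot denote the derivative along the motion
$$\dot w_a=\xi,\qquad\dot w_b=-(\partial_bF_g)^{-1}(\partial_aF_g)\,\xi,$$
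with the other entries of $w$ constant. Thus $\dot F_g=0$. The matrix $\partial_bF_g$ is invertible at $w^*$, by the equivalent equations above. Define
$$\Lambda_g(w,\xi)=\det\big(F_{G'}(w)-F_G(w),\ \dot F_G\big).$$
This function is rational in $w$ and linear in $\xi$. Property 6 says that $\Lambda_g(w^0,(1,\mu_a))\ne0$.

**Lemma 8.** *The function $\Lambda_g$ is not identically zero.*

*Proof.* We may evaluate it at any regular point, even outside $U$. We specify one through the parameters $(A,c)$ of Lemma 2. Keep $c$ and the block $A_{gg}$ as they are at $w^*$. Put a small vector $\zeta\in\mathbb R^g$ in row 2 and columns $g$, and set all other off-diagonal entries to zero. All principal submatrices of $A$ are invertible and the formulas (1) are regular. Moreover, $\partial_bF_g$ is the same as at $w^*$.

The motion changes only $A_{ij},A_{ji},A_{il},A_{li}$. Along it,
$$F_G=F_g+(1-\zeta^{\mathsf T}v^g)\,c_2+\text{constant},\qquad F_{G'}-F_G=-c_1.$$
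Hence $\Lambda_g=(\zeta^{\mathsf T}\dot v^g)\det(c_1,c_2)$, and $\det(c_1,c_2)\neq0$.

By (1), we can choose $\xi$ with $\dot A_{ji}\ne0$. Differentiating row $j$ of $A_{gg}v^g=\mathbf 1$ gives $\dot A_{ji}v_i^g+(A_{gg}\dot v^g)_j=0$. As $v^g_i>0$, this shows $\dot v^g\ne0$. The vector $\dot v^g$ does not depend on $\zeta$, so some small $\zeta$ makes $\Lambda_g$ nonzero. ∎

*Proof of Proposition 1.* By Section A.2, properties 1, 3, 4 and 5 can be met for all $(w^0,(\mu_{a(g)})_g)$ in a nonempty open set. By Lemmas 6 and 8, properties 2 and 6 exclude only a nowhere dense subset. Choose a rational point in the remainder, then a small rational $\sigma$, and then a small rational $\rho$.

For given rational data, the six properties are first-order statements over the reals, so Tarski's algorithm decides them. Enumerating all rational data therefore finds a valid choice. ∎

*Illustration of a gadget.* For the three-dimensional cube of Section 3.1, the points indexed by $\emptyset,1,2,3,12,13,23,123$ have abscissas $-3,-1,-5,3,-7,1,5,7$. Slide $z_{12}$ along the parabola to $(-9,81)$ and $z_{13}$ to $(3/2,9/4)$. Formula (1) then gives $v^{123}=(9,22,16)/7$, whose image is still $(7,49)$.
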